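# The Four-Thirds Law: Optimal Prototype Compression of Fréchet Couplings on High-Dimensional Hyperbolic and Spherical Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

GeoEvo (Wang et al., 2026) replaces a client's weighted sum of squared distances to its neighbors by the squared distance to one prototype. We determine how far the resulting residual can be lowered by sending $m$ nonnegatively weighted prototypes. The structure space is a ball of fixed radius in hyperbolic space, or of fixed radius below $\pi/2$ in the sphere. For every fixed $\gamma>0$ and every sufficiently large dimension $d\ge m^\gamma$, the optimal worst-case uniform error is
$$\Theta\big(\min\{\sqrt d,\;m^{1/4}\}/m\big).$$
Hence $\Theta(\varepsilon^{-4/3})$ prototypes are necessary and sufficient for additive error $\varepsilon$ in all dimensions, whereas prototypes selected among the neighbors require $\Theta(\varepsilon^{-2})$. The same law holds for Gaussian kernel density estimates on a ball of fixed radius.

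## 1. Introduction

Personalized federated learning often couples clients through distances between their representations. In the potential game of Wang et al. (2026), each client pays a weighted sum of squared distances to its neighbors in a metric structure space $\mathcal Z$. Their solver, GeoEvo, compresses this sum into one Fréchet prototype. The compression error enters their guarantee for the potential as a residual, and they name its reduction as future work.

Their formulation allows curved $\mathcal Z$, but their error analysis is Euclidean. There, with one shared modality, one prototype is exact up to a constant. On a curved space this identity fails, and the natural remedy is to send more prototypes. Standard coreset methods keep a subset of the neighbors, and in high dimension such a subset needs order $\varepsilon^{-2}$ points.

A prototype, however, need not be a neighbor. In flat space this freedom reduces the count to one. *How much of the saving survives curvature?* We answer this up to constant factors on hyperbolic and spherical balls of fixed radius.

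We make three contributions. (i) **Lower Bound.** Some neighborhoods in dimension $O(\varepsilon^{-2/3})$ require $\Omega(\varepsilon^{-4/3})$ prototypes, even with free positions in a larger ball, arbitrary nonnegative weights and an additive offset. (ii) **Matching Construction.** In every dimension, $O(\varepsilon^{-4/3})$ equally weighted prototypes suffice. (iii) **Kernel Densities.** Both bounds hold for the Gaussian kernel on a ball, without offset. The best dimension-free bound we know of for nonnegative weights in that setting was $O(\varepsilon^{-2})$.

## 2. Problem Formulation

### 2.1. Fréchet Couplings

Fix a client $k$ and a round $t$, and suppose all clients share one modality. Let $\bar\omega$ be the total weight of the neighbors, and let $\mu$ be the normalized weighted distribution of their representations. The coupling of Wang et al. is
$$\Phi_k^t(z)=\tfrac{\lambda}{2}\,\bar\omega\,F_\mu(z),\qquad F_\mu(z)\triangleq\int d_{\mathcal Z}^2(z,x)\,d\mu(x).$$
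A message with $m$ prototypes is a nonnegative measure $\nu$ with at most $m$ atoms. The client uses $F_\nu$ in place of $F_\mu$. Additive constants do not affect its decisions.

### 2.2. Curved Structure Spaces

Let $\mathcal Z_R$ be a closed ball of radius $R>0$ in the $d$-dimensional sphere (curvature $\kappa=1$) or hyperbolic space ($\kappa=-1$). On the sphere, all radii are assumed smaller than $\pi/2$.

**Definition 2.1** (Optimal Residual).
$$\delta(m,d)\triangleq\sup_\mu\ \inf_{\nu,\,c_0}\ \sup_{z\in\mathcal Z_R}\big|F_\mu(z)-F_\nu(z)-c_0\big|.$$
Here $\mu$ is a finitely supported probability measure on $\mathcal Z_R$, $\nu\ge0$ has at most $m$ atoms in $\mathcal Z_R$, and $c_0\in\mathbb R$.

Throughout, the positive constants $c,C$ may change from line to line. They never depend on the dimension, the data or the number of prototypes.

### 2.3. Limitations of Neighbor Selection

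The following baseline uses a standard coreset example.

**Proposition 2.2** (Selection Barrier). *If $\nu$ must be supported on the atoms of $\mu$ and $d\ge2m$, the optimal residual is $\Theta_R(m^{-1/2})$.*

*The proof is in Appendix B.*

## 3. Methodology

### 3.1. Kernel Expansion

In polar coordinates, write a query as $\zeta=(\alpha,z)$ and a data point as $(\beta,x)$. Here $\alpha,\beta\in[0,R]$, and $z,x\in\mathbb R^d$ are unit vectors.

**Definition 3.1** (Admissible Kernel). A kernel is *admissible* if
$$\mathcal K(\zeta,(\beta,x))=k(\alpha,\beta,\langle z,x\rangle),\qquad k(\alpha,\beta,t)=\sum_{p\ge0}c_p(\alpha,\beta)\,t^p,$$
where $\|c_p\|_{C^2([0,R]^2)}\le C\varrho^{2p}$ for some $\varrho\in(0,1)$.

**Lemma 3.2** (Admissibility). *The squared distance on $\mathcal Z_R$ and the Gaussian kernel on a Euclidean ball are admissible, with constants depending only on $R$.*

**Lemma 3.3** (Three-Term Expansion). *Let $\mathcal K$ be admissible and $H\subseteq\mathbb R^d$ a subspace. Split $x=a+y$ with $a\in H$ and $y\perp H$. There are Hilbert-space-valued maps with $|\varphi|,|\chi|\le1$ and $|P_i|\le C$ such that*
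$$\mathcal K(\zeta,(\beta,x))=\langle P_0(\zeta),\varphi(\beta,a)\rangle+\langle P_1(\zeta),\varphi(\beta,a)\rangle\langle z,y\rangle+\langle P_2(\zeta),\chi(\beta,x)\rangle\langle z,y\rangle^2. \tag{1}$$
*Moreover, $\langle P_1,\varphi\rangle=\partial_tk(\alpha,\beta,\langle z,a\rangle)$, and $P_0$ is a $C$-Lipschitz function of $\alpha$ and the projection $z_H$ alone.*

### 3.2. Halving with Displacement

The server repeatedly halves a list of points $(\beta_j,x_j)$, $j\le N$, with $N$ even. Put $s=\sqrt N$. A good choice of half controls the first and third terms of Eq. (1). The second term causes the selection barrier, and we correct it by moving the retained points.

**Subspace Construction.** Write $x_j=a_j+y_j$ relative to $H$, and $r_j=|y_j|$. Expressions that divide by a power of $r_j$ are read as zero when $r_j=0$.

If $d\le2s$, take $H=\mathbb R^d$. Otherwise start from $H=0$. While some unit vector $v\perp H$ has $\sum_j\langle v,y_j\rangle^2/r_j>s$, add it to $H$. This lowers each $r_j$ by at least $\langle v,y_j\rangle^2/(2r_j)$, so it lowers $\sum_jr_j\le N$ by more than $s/2$. At termination,
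$$\dim H\le2s,\qquad \sum_jy_jy_j^\top\preceq\sum_j\frac{y_jy_j^\top}{r_j}\preceq sI. \tag{2}$$

**Sign Selection.** Let $\varphi_j,\chi_j$ be the features of point $j$, and define
$$M=sI+\sum_jr_j\varphi_j\varphi_j^\top,\qquad \psi_j=\sqrt{r_j}\,M^{-1/2}\varphi_j,\qquad B=\sum_j\sigma_j\varphi_jy_j^\top .$$

**Lemma 3.4** (Simultaneous Balancing). *There are signs $\sigma\in\{\pm1\}^N$ such that:*

- (a) $|\sum_j\sigma_j|\le C$;
- (b) $\sup_\zeta|\sum_j\sigma_j\langle P_0(\zeta),\varphi_j\rangle|\le C\sqrt{1+\dim H}$;
- (c) $\|M^{-1/2}B\|_{\rm op}\le C$;
- (d) $\|\sum_j\sigma_j(\chi_j\otimes y_j)y_j^\top\|_{\rm op}\le C\sqrt s$;
- (e) $\|\sum_j\sigma_j\sqrt{r_j}\,\varphi_j\psi_j^\top\|_{\rm F}\le C\sqrt s$;
- (f) $\big(\sum_j(\varphi_j^\top M^{-1}By_j/r_j)^2\big)^{1/2}\le C$.

**Ridge Displacement.** Keep the points with $\sigma_j=1$, and replace their directions by
$$x_j'=a_j+\tau_j(y_j+w_j),\qquad w_j=-r_jB^\top M^{-1}\varphi_j,\qquad \tau_j=\frac{r_j}{|y_j+w_j|}, \tag{3}$$
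with $\tau_j=1$ if $r_j=0$. Since $w_j\perp H$, the vector $x_j'$ has unit length, so the point stays in the ball. Finally, add or delete $O(1)$ points to leave exactly $N/2$. For $N$ below a fixed constant, keep any half unchanged instead.

**Lemma 3.5** (Per-Step Error). *For an admissible kernel, the output points $X_i'$ and input points $X_j$ satisfy*
$$\sup_\zeta\Big|2\sum_{i\le N/2}\mathcal K(\zeta,X_i')-\sum_{j\le N}\mathcal K(\zeta,X_j)\Big|\le C\min\{\sqrt d,N^{1/4}\}.$$

*The proofs are in Appendix C.*

## 4. Theoretical Analysis

### 4.1. Achievable Residual

**Theorem 4.1** (Upper Bound). *Let $\mathcal K$ be admissible and $m,d\ge1$. For every finitely supported probability measure $\mu$, there are points $X_1,\dots,X_m$ in the ball with*
$$\sup_\zeta\Big|\int\mathcal K(\zeta,\cdot)\,d\mu-\frac1m\sum_i\mathcal K(\zeta,X_i)\Big|\le C\,\frac{\min\{\sqrt d,m^{1/4}\}}{m}.$$

*Proof.* The kernel is bounded. For large $J$, approximate $\mu$ within total variation $1/m$ by a uniform list of $2^Jm$ points, with repetitions. Halve it $J$ times. By Lemma 3.5, the errors sum to at most $C\sum_{i\ge1}\min\{\sqrt d,(2^im)^{1/4}\}/(2^im)$, which has the stated order. $\square$

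### 4.2. Unavoidable Residual

**Theorem 4.2** (Lower Bound). *Fix $\gamma>0$ and radii $R\le R'$. There are constants $c,C,d_0$ with the following property. Whenever $d\ge\max\{d_0,m^\gamma\}$, some uniform distribution $\mu$ on at most $Cm$ points of $\mathcal Z_R$ satisfies*
$$\sup_{z\in\mathcal Z_R}|F_\mu(z)-F_\nu(z)-c_0|\ge c\,\frac{\min\{\sqrt d,m^{1/4}\}}{m}$$
*for every $c_0\in\mathbb R$ and every $\nu\ge0$ with at most $m$ atoms in the concentric ball $\mathcal Z_{R'}$.*

*Proof Sketch.* Place the neighbors on part of an $n\times n$ grid of scaled vectors $e_i+e_j'$, and suppose the error is $\varepsilon$. A nonnegative combination of $O(n)$ test functions forces the prototypes near sparse coordinate patterns, with total squared displacement $O(n\varepsilon)$. A second test reads off the mass on grid cells, and the first-order effects of displacement cancel in it. It uses $O(n)$ queries with coefficients of order $\sqrt n$, and its second-order error is $O(\sqrt n\cdot n\varepsilon)$. So for $\varepsilon\ll n^{-3/2}$, the prototypes must cover $\Omega(n^2)$ cells. *The full proof is in Appendix D.*

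**Corollary 4.3** (Four-Thirds Law). *For $d\ge\max\{d_0,m^\gamma\}$,*
$$\delta(m,d)=\Theta_{R,\gamma}\big(\min\{\sqrt d,m^{1/4}\}/m\big).$$
*As $\varepsilon\to0$, the least $m$ with $\sup_d\delta(m,d)\le\varepsilon$ is $\Theta_R(\varepsilon^{-4/3})$.*

*Proof.* Combine Lemma 3.2 with Theorems 4.1 and 4.2. For the last claim take $\gamma=1/2$. $\square$

### 4.3. Consequences for Monotone Selection

On $\mathcal Z_R$ with one shared modality, $m$ prototypes give the analogue of Assumption 4.7 of Wang et al. with $\delta_k^t=O(\lambda\bar\omega m^{-3/4})$. A step accepted by their monotone rule then raises the client's exact payoff, with its participating neighbors frozen, by at most $2\delta_k^t$.

Conversely, suppose the client's extraction map is onto $\mathcal Z_R$ and $d\ge\max\{d_0,\sqrt m\}$. The oscillation of $F_\mu-F_\nu$ is twice its uniform distance from the constants. So, for the neighborhood in Theorem 4.2, every $m$-prototype surrogate misjudges the payoff difference between some two candidates by $\Omega(\lambda\bar\omega m^{-3/4})$.

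## 5. Gaussian Kernel Densities

**Theorem 5.1.** *Theorem 4.2 and Corollary 4.3 remain true for $F_\mu(z)=\int e^{-|z-x|^2}d\mu(x)$ on Euclidean balls of fixed radii, with the offset $c_0$ set to zero.*

*The proof is in Appendix D.5.*

*Remark* 5.2 (Role of Nonnegativity). For this kernel, $2m$ *signed* atoms achieve error $1/m$, by a standard greedy argument. Some sample of $m$ points leaves a residual $g$ of squared norm at most $1/m$ in the reproducing kernel Hilbert space. Subtracting $g(z)\mathcal K(z,\cdot)$ at a maximizer $z$ of $|g|$ lowers the squared norm by $\|g\|_\infty^2$. Within $m$ steps, some residual therefore has $\|g\|_\infty\le1/m$. For the Gaussian kernel, the exponent $4/3$ is thus due to nonnegativity.

## 6. Conclusion

On hyperbolic and spherical balls of fixed radius, freely placed prototypes improve the dimension-free compression residual from $m^{-1/2}$ to $m^{-3/4}$, and no nonnegative weighting does better. The results count prototypes rather than bits, and they do not alter the Euclidean analysis of Wang et al. Unbounded domains and dimensions $d=m^{o(1)}$ are not settled here.

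## A. Related Works

### A.1. Prototypes and Coresets

Wang et al. (2026) analyze one prototype through the Euclidean parallel-axis identity (their Lemmas C.8 and D.4). Cohen-Addad et al. (2022) prove coreset lower bounds for clustering in Euclidean and general metric spaces. Park (2026) obtains optimal subset coresets for farthest-point queries in hyperbolic space of fixed dimension. These works do not determine $\delta(m,d)$.

### A.2. Kernel Coresets

The closest work is by Phillips and Tai (2020) and Karnin and Liberty (2019). They use Banaszczyk's theorem and repeated halving to obtain subsets of size about $\sqrt d/\varepsilon$. The $\sqrt d/m$ branch of Theorem 4.1 is their method.

Phillips and Tai also prove an $\Omega(\sqrt d/\varepsilon)$ bound for subsets, which meets the $O(\varepsilon^{-2})$ bound of sampling and herding (Bach et al., 2012) at $d\approx\varepsilon^{-2}$. To our knowledge, the $m^{-3/4}$ construction and the matching lower bound for freely placed points are new.

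### A.3. Borrowed Techniques

The use of the inequality of Bandeira et al. (2023) to remove a logarithm in discrepancy follows Bansal et al. (2023). Eq. (3) resembles regression adjustment in Monte Carlo estimation. Nonnegative certificates are standard in sparse measure recovery (de Castro and Gamboa, 2012). The cancellation in Lemma D.3 is a form of Boolean-sum interpolation (Gordon, 1971).

## B. Appendix for the Problem Formulation

**Notation.** The function $G(w)=\arccos^2w$ extends holomorphically to $\mathbb C\setminus(-\infty,-1]$. It equals $-\operatorname{arccosh}^2w$ for $w\ge1$, and $G'<0$ on $(-1,\infty)$. By the laws of cosines, the squared distance on the sphere and on hyperbolic space has the respective profile
$$k=G(\cos\alpha\cos\beta+t\sin\alpha\sin\beta),\qquad k=-G(\cosh\alpha\cosh\beta-t\sinh\alpha\sinh\beta). \tag{4}$$

**Proof of Proposition 2.2.** Lemma 3.3 with $H=\mathbb R^d$ gives $\mathcal K=\langle P_0,\varphi\rangle$. The mean of $m$ sampled features has mean squared error at most $1/m$, which proves the upper bound.

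For the lower bound, let $\mu$ be uniform on $(R,e_i)$, $i\le2m$. Any selection omits a set $J$ of $m$ indices. The surrogate takes equal values at the two queries $(R,\pm m^{-1/2}\sum_{i\in J}e_i)$. The values of $F_\mu$ there differ by
$$\tfrac12\big|k(R,R,m^{-1/2})-k(R,R,-m^{-1/2})\big|\ge cm^{-1/2}.\qquad\square$$

## C. Appendix for the Methodology

### C.1. Proof of Lemma 3.2

For complex $|t|\le1+\eta$, the arguments of $G$ in Eq. (4) have real parts at least $\cos2R-\eta$ and $1-\eta\sinh^2R$, respectively. Both exceed $-1$ for small $\eta$. So $k$ and its $(\alpha,\beta)$-derivatives of order at most two are bounded and holomorphic in $t$ on this disc. Cauchy's estimates give the claim. The Gaussian profile $e^{-\alpha^2-\beta^2+2\alpha\beta t}$ is entire in $t$, so the same argument applies. $\square$

### C.2. Proof of Lemma 3.3

In $\mathbb R\oplus L^2[0,R]$, put $\iota(\beta)=(1,\mathbf 1_{[0,\beta]})$ and $g_p(\alpha)=(c_p(\alpha,0),\partial_\beta c_p(\alpha,\cdot))$. Then $c_p=\langle g_p,\iota\rangle$. The norm and the Lipschitz constant of $g_p$ are at most $C\varrho^{2p}$.

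For $u=\langle z,a\rangle$ and $v=\langle z,y\rangle$,
$$(u+v)^p=u^p+pu^{p-1}v+v^2\sum_{i=0}^{p-2}(i+1)u^i(u+v)^{p-2-i}.$$
Hence Eq. (1) holds with
$$\varphi=\bigoplus_{p\ge0}\varrho^p\iota\otimes a^{\otimes p},\qquad \chi=\bigoplus_{p\ge2}\varrho^p\iota\otimes\sum_{i=0}^{p-2}(i+1)\,a^{\otimes i}\otimes x^{\otimes(p-2-i)},$$
$$P_0=\bigoplus_{p\ge0}\varrho^{-p}g_p\otimes z_H^{\otimes p},\quad P_1=\bigoplus_{p\ge0}(p+1)\varrho^{-p}g_{p+1}\otimes z^{\otimes p},\quad P_2=\bigoplus_{p\ge2}\varrho^{-p}g_p\otimes z^{\otimes(p-2)}.$$
Each $p$-th summand has norm $O((p+1)^2\varrho^p)$. The map $z\mapsto z^{\otimes p}$ is $p$-Lipschitz on the unit ball, so $P_0$ is $C$-Lipschitz. Rescaling by a constant gives $|\varphi|,|\chi|\le1$. $\square$

### C.3. Proof of Lemma 3.4

We use two published results.

**Fact 1** (Banaszczyk, 1998). If $v_1,\dots,v_N\in\mathbb R^N$ have norm at most one, and a closed convex set $K$ has standard Gaussian measure at least $1/2$, then $\sum_j\sigma_jv_j\in5K$ for some signs.

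**Fact 2** (Bandeira et al., 2023). Let $X$ be a symmetric $D\times D$ matrix, $D\ge2$, with centered jointly Gaussian entries. Let $\varsigma^2=\|\mathbb EX^2\|_{\rm op}$, and let $v^2$ be the operator norm of the covariance matrix of its entries. Then
$$\mathbb E\|X\|_{\rm op}\le2\varsigma+C\sqrt{\varsigma v}\,(\log D)^{3/4}.$$

**Reduction to a Gaussian.** Put $b_j=y_j/\sqrt{r_j}$. By Eq. (2) and the definition of $M$,
$$|b_j|\le1,\quad \sum_jb_jb_j^\top\preceq sI,\qquad |\psi_j|^2\le1/s,\quad \sum_j\psi_j\psi_j^\top\preceq I. \tag{5}$$
Consider six families of vectors of norm at most one:
$$e_j\in\mathbb R^N,\qquad 1\in\mathbb R,\qquad \varphi_j,\qquad \varphi_j\otimes y_j,\qquad \sqrt s\,\psi_j\otimes b_j,\qquad \chi_j\otimes y_j\otimes y_j .$$
Let $\Gamma\succ0$ be the average of their Gram matrices, and let $\xi\sim\mathcal N(0,\Gamma^{-1})$. Each Gram matrix is at most $6\Gamma$, so each family $(f_j)$ satisfies
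$$\operatorname{Cov}\Big(\sum_j\xi_jf_j\Big)\preceq6I. \tag{6}$$

Let $\mathsf p$ be a seminorm on $\mathbb R^N$. Apply Fact 1 to $v_j=\Gamma^{1/2}e_j$ and $K=\{u:\mathsf p(\Gamma^{-1/2}u)\le2\,\mathbb E\mathsf p(\xi)\}$, which has measure at least $1/2$ by Markov's inequality. This gives signs with $\mathsf p(\sigma)\le10\,\mathbb E\mathsf p(\xi)$.

The left sides of (a)–(f) are seminorms of $\sigma$. Let $\mathsf p$ be their sum, each divided by its target order. It now suffices to prove each bound in expectation, with $\xi$ in place of $\sigma$.

**Bounds (a) and (b).** Eq. (6) gives (a). By Eq. (6) and Lemma 3.3, the Gaussian process in (b) has bounded variance. Its increments have standard deviation at most $C$ times the distance between the parameters $(\alpha,z_H)$. These range over a bounded set of dimension $1+\dim H$, so the Sudakov–Fernique inequality gives (b).

**Bounds (c) and (d).** Both concern a matrix $X=\sum_j\xi_jU_jV_j^\top$ with $|U_j|,|V_j|\le1$ and $\sum_jU_jU_j^\top,\ \sum_jV_jV_j^\top\preceq sI$.

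- For (c), take $U_j=\sqrt s\,\psi_j$ and $V_j=b_j$, so that $X=\sqrt s\,M^{-1/2}B$.
- For (d), take $U_j=\chi_j\otimes y_j$ and $V_j=y_j$. The Schur product theorem gives $\operatorname{Gram}(\chi)\circ\operatorname{Gram}(y)\preceq\operatorname{Gram}(\chi)\circ sI\preceq sI$.

Since $\operatorname{Cov}\xi\preceq6I$, both $\mathbb EXX^\top$ and $\mathbb EX^\top X$ are at most $6sI$. By Eq. (6), the entries of $X$ have covariance at most $6I$. Restrict to the spans of the $U_j$ and $V_j$, and apply Fact 2 to the symmetric dilation, with $D\le2N$. Since $s=\sqrt N$,
$$\mathbb E\|X\|_{\rm op}\le C\sqrt s+Cs^{1/4}(\log2N)^{3/4}\le C\sqrt s .$$

**Bounds (e) and (f).** The expected square in (e) is at most $6\sum_j|\psi_j|^2\le6N/s=6s$. Each term in (f) is the inner product of $B$ with a fixed matrix of Frobenius norm at most $1/s$. By Eq. (6), the expected sum of squares is at most $6N/s^2=6$. $\square$

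### C.4. Proof of Lemma 3.5

The kernel is bounded, so bounded $N$ is trivial. By (a), the final change of $O(1)$ points costs $O(1)$. If $d\le2s$, all $y_j$ vanish and (b) gives error $C\sqrt d$. So assume that $d>2s$ and $N$ is large. We prove the bound $C\sqrt s$.

**Size of the Displacement.** Put $\Theta=M^{-1/2}B$, so that $w_j=-\sqrt{r_j}\,\Theta^\top\psi_j$. Using (c), Eq. (5) and $|\psi_j|^2\le r_j/s$, we get for every unit $z$
$$|w_j|\le Cr_j/\sqrt s,\qquad \sum_j\langle z,w_j\rangle^2\le C. \tag{7}$$
For large $N$ we have $|w_j|\le r_j/2$. Thus $\tau_j$ is well defined, and
$$|\tau_j-1|\le C\big(|\langle w_j,y_j\rangle|+|w_j|^2\big)/r_j^2 .$$
Now $\langle w_j,y_j\rangle/r_j^2=-\varphi_j^\top M^{-1}By_j/r_j$. Hence Eq. (7), (f) and $N=s^2$ give
$$\max_j|\tau_j-1|\le C/\sqrt s,\qquad \sum_j(\tau_j-1)^2\le C. \tag{8}$$

Fix a query $\zeta$ and put
$$\epsilon_j=\langle z,x_j'-x_j\rangle=\langle z,w_j\rangle+(\tau_j-1)\langle z,y_j+w_j\rangle .$$
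Eqs. (2), (7), (8) and Cauchy–Schwarz give
$$\sum_j\epsilon_j^2\le C,\qquad \sum_j|\epsilon_j-\langle z,w_j\rangle|\le C\sqrt s. \tag{9}$$

**Linearization.** Let $\mathcal K_j$ and $\mathcal K_j'$ be the kernel values before and after displacement. The error is
$$\sum_j\sigma_j\mathcal K_j+\sum_j(1+\sigma_j)(\mathcal K_j'-\mathcal K_j).$$
By Eq. (1), (b) and (d), the first sum is $P_1^\top Bz+O(\sqrt s)$. Since $\partial_t^2k$ is bounded on $[-1,1]$,
$$\mathcal K_j'-\mathcal K_j=\langle P_1,\varphi_j\rangle\epsilon_j+O\big(|\langle z,y_j\rangle\epsilon_j|+\epsilon_j^2\big).$$
By Eqs. (2) and (9), the second sum is $\sum_j(1+\sigma_j)\langle P_1,\varphi_j\rangle\langle z,w_j\rangle+O(\sqrt s)$.

**Cancellation.** The two main terms add up to
$$P_1^\top\Big[I-\sum_j(1+\sigma_j)r_j\varphi_j\varphi_j^\top M^{-1}\Big]Bz=P_1^\top\Big[sM^{-1/2}-\sum_j\sigma_j\sqrt{r_j}\,\varphi_j\psi_j^\top\Big]\Theta z .$$
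This is $O(\sqrt s)$ by $M\succeq sI$, (c) and (e). $\square$

## D. Appendix for the Theoretical Analysis

**Notation.** We now use ambient coordinates $(h,x)\in(0,\infty)\times\mathbb R^d$ with $h^2+\kappa|x|^2=1$. In these coordinates,
$$d_{\mathcal Z}^2((h,x),(h',x'))=\kappa\,G(hh'+\kappa\langle x,x'\rangle).$$
The two balls are $|x|\le\rho$ and $|x|\le\rho'$. Let $[h_-,h_+]\subset(0,\infty)$ be the range of $h$ on $\mathcal Z_{R'}$, and let $h_*$ be its value when $|x|=\rho$. Put
$$q=\lceil1/\gamma\rceil+2,\qquad\theta=\rho/\sqrt q,\qquad Q=\rho'/\theta,\qquad \mathcal D_p=[h_-,h_+]\times[-Q,Q]^p .$$
Constants may depend on $R,R',q$.

Let $E\subset\mathbb R^d$ be a subspace of dimension at most $d/2$. Let $\mu$ be a probability measure on points of $\mathcal Z_R$ with $x\in E$. Suppose a finite measure $\nu\ge0$ on $\mathcal Z_{R'}$ satisfies
$$\sup_{\mathcal Z_R}|F_\mu-F_\nu-c_0|\le\varepsilon\le1. \tag{10}$$
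Write $W=\int|x_{E^\perp}|^2d\nu$.

### D.1. Test Functions from Distance Queries

**Lemma D.1** (Available Tests). *Fix $p\ge0$ and the following data: a monomial $\mathfrak m=\prod_{i\le p}t_i^{k_i}$ with $k_i\in\{1,2\}$; a polynomial $\psi(h,t)$ that is even in each $t_i$; a finite set $P\subset\mathcal D_p$; and $\eta>0$. There are $\tilde\psi\in C^2(\mathcal D_p)$ and $C$, depending only on these data and $R,R',q$, such that:*

1. *$\|\tilde\psi-\psi\|_{C^2}\le\eta$;*
2. *$\tilde\psi$ and $\psi$ have equal values and gradients on $P$;*
3. *for all $v_1,\dots,v_p\in E$ of norm at most one, with $t_i=\langle v_i,x\rangle/\theta$,*
$$\Big|\int\mathfrak m(t)\,\tilde\psi(h,t)\,d(\mu-\nu)\Big|\le C(\varepsilon+W/d).$$

*Proof.* **Queries.** Let $U$ be the open set of pairs $(a,r)\in\mathbb R\times\mathbb R^p$ with $a>0$, $\rho^2/2<\kappa(1-a^2)<\rho^2$ and $\|r\|_\infty<r_0$. Choose $r_0>0$ so that $pr_0/\theta\le\rho/2$ and $pr_0Q\le1/2$. Put $g_{a,r}(h,t)=G(ah+\langle r,t\rangle)$. Let $\mathcal A$ be the span of differences of these functions, for parameters in $U$.

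By averaging over a basis, some unit vector $w\perp E$ has $\int\langle w,x\rangle^2d\nu\le2W/d$. For $(a,r)\in U$ and a suitable $\tau\in[0,\rho]$, both points
$$\Big(a,\ \kappa\theta^{-1}\sum_ir_iv_i\pm\tau w\Big)$$
lie in $\mathcal Z_R$. The average of their squared distances to $(h,x)\in\mathcal Z_{R'}$ is $\kappa g_{a,r}(h,t)+O(\langle w,x\rangle^2)$. Taking differences cancels $c_0$ in Eq. (10). So every $g\in\mathcal A$ satisfies
$$\Big|\int g\,d(\mu-\nu)\Big|\le C_g(\varepsilon+W/d). \tag{11}$$

**Density.** We claim that $\mathcal A$ is dense in $C^{2p+2}(\mathcal D_p)$. Let a continuous linear functional $L$ annihilate $\mathcal A$. The function $(a,r)\mapsto L(g_{a,r})$ is real analytic on the convex open set where $ah+\langle r,t\rangle>-1$ throughout $\mathcal D_p$. This set contains $U$ and the origin. The function is constant on $U$, hence on the whole set.

Every Taylor coefficient of $G=\pi^2/4-\pi\arcsin+\arcsin^2$ at zero is nonzero. Differentiating at the origin shows that $L$ annihilates every nonconstant monomial, and therefore $h$ times every polynomial. These products are dense because $h\ge h_->0$. Thus $L=0$, and the claim follows from Hahn–Banach.

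**Divisibility.** Acting in the variable $t_i$, define
$$D_ig=\frac{g(t_i)-g(-t_i)}{2t_i}\ \text{ if }k_i=1,\qquad D_ig=\frac{g(t_i)+g(-t_i)-2g(0)}{2t_i^2}\ \text{ if }k_i=2 .$$
By the integral form of Taylor's remainder, $D=\prod_iD_i$ is bounded from $C^{2p+2}$ to $C^2$. The space $\mathcal A$ is closed under negating a variable $t_i$ or setting it to zero, so $\mathfrak m\,Dg\in\mathcal A$ for $g\in\mathcal A$. Also $D(\mathfrak m\psi)=\psi$. Hence $\psi$ lies in the $C^2$-closure of the linear space $\mathcal B=\{\phi\in C^2:\mathfrak m\phi\in\mathcal A\}$.

**Interpolation.** Let $J$ record values and gradients on $P$. The space $J\mathcal B$ is finite dimensional, so it contains $J\psi$. Fix a linear right inverse $J^+:J\mathcal B\to\mathcal B$. For $\phi\in\mathcal B$ close enough to $\psi$, the function $\tilde\psi=\phi+J^+J(\psi-\phi)\in\mathcal B$ satisfies items 1 and 2. Eq. (11) gives item 3. $\square$

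### D.2. Prototypes Stay Near Sparse Patterns

Give $E$ an orthonormal basis divided into $q$ blocks of sizes $n,n,n_3,\dots,n_q$, with $1\le n_i\le n$. A *cell* is a choice of one basis vector from each block. There are $N=n^2n_3\cdots n_q$ cells.

The point of a cell has $h=h_*$, and $x$ equal to $\theta$ times the sum of the chosen vectors. From now on, $\mu$ is supported on such points.

For any point of $\mathcal Z_{R'}$, let $\xi_\iota$ denote the coordinates of $x/\theta$ in this basis. Call a coordinate *active* if $|\xi_\iota|>1/2$, and a cell active if all its coordinates are. A point has at most $4Q^2$ active coordinates, and so at most $B_0=(4Q^2)^q$ active cells. Define
$$\Delta=(h-h_*)^2+|x_{E^\perp}|^2+\sum_\iota\xi_\iota^2(1-\xi_\iota^2)^2 .$$
This vanishes on the support of $\mu$, and
$$(h-h_*)^2+\sum_{\text{inactive}}\xi_\iota^2+\sum_{\text{active}}(1-|\xi_\iota|)^2\le2\Delta. \tag{12}$$

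**Lemma D.2** (Localization). *There is $c_1\in(0,1/(2q)]$ such that, if $n\le c_1d$, then*
$$\int\Delta\,d\nu\le Cn\varepsilon,\qquad W/d\le C\varepsilon,\qquad \nu(\mathcal Z_{R'})\le C .$$

*Proof.* Since $|x|^2=\kappa(1-h^2)$, we have $\Delta=\psi_0(h)+\sum_\iota\xi_\iota^2\psi_1(\xi_\iota)$, where
$$\psi_0=(h-h_*)^2+\kappa(1-h^2),\qquad \psi_1(t)=(1-t^2)^2-\theta^2 .$$
Apply Lemma D.1 to $\psi_0$ with $\mathfrak m=1$ and $P=\{h_*\}$. Apply it to $\psi_1$ with $\mathfrak m=t^2$ and $P=\{(h_*,\pm1)\}$. Put $\tilde\Delta=\tilde\psi_0(h)+\sum_\iota\xi_\iota^2\tilde\psi_1(h,\xi_\iota)$.

We bound $|\tilde\Delta-\Delta|$ term by term:

- The term $\psi_0$ contributes at most $C\eta(h-h_*)^2$.
- An inactive coordinate contributes at most $\eta\xi_\iota^2$.
- Each of the boundedly many active coordinates contributes at most $C\eta\big((h-h_*)^2+(1-|\xi_\iota|)^2\big)$.

By Eq. (12), a small constant $\eta$ gives $|\tilde\Delta-\Delta|\le\Delta/2$. In particular $\tilde\Delta$ vanishes on the support of $\mu$. It is a sum of at most $qn+1$ tests, and $\nu\ge0$, so
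$$W\le\int\Delta\,d\nu\le2\int\tilde\Delta\,d(\nu-\mu)\le Cn(\varepsilon+W/d).$$
For small $c_1$, the last term is absorbed. This proves the first two claims. The third follows from Lemma D.1 with $p=0$, $\psi=1$ and $\eta=1/2$. $\square$

### D.3. A Test Insensitive to First-Order Displacement

Index cells by $(i,j,\ell)$, where $i,j\le n$ and $\ell$ records the choices in blocks $3,\dots,q$. For an array $A$ on the cells, let $A_\ell$ be its $n\times n$ slices. Let $K_0$ be an absolute constant such that at least half of all $n\times n$ sign matrices have operator norm at most $K_0\sqrt n$ (Vershynin, 2018, Theorem 4.4.5).

**Lemma D.3** (Uncovered Cells). *Let $n\le c_1d$. Suppose the entries of $A$ lie in $[-1,1]$, every slice has $\|A_\ell\|_{\rm op}\le K_0\sqrt n$, and $A$ vanishes on every cell that is active at some point in the support of $\nu$. Then*
$$\Big|\sum_{i,j,\ell}A_\ell(i,j)\,\mu(i,j,\ell)\Big|\le C\Big(\frac1{\sqrt n}+\frac{\varepsilon N}{\sqrt n}\Big).$$

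*Proof.* **The Test.** Let $u,v\in\mathbb R^n$ be the first two blocks of $\xi$. Let $w_\ell\in\mathbb R^{q-2}$ collect the coordinates selected by $\ell$, and let $\pi_\ell$ be the product of their squares. Put
$$b_\ell=A_\ell v/\sqrt n,\qquad b_\ell'=A_\ell^\top u/\sqrt n .$$
Then $|b_\ell|,|b_\ell'|\le K_0Q$. Each entry of these vectors is the inner product of $x/\theta$ with a vector in $E$ of norm at most one.

Apply Lemma D.1 in the variables $(w,t,b)\in\mathbb R^{q-2}\times\mathbb R\times\mathbb R$, with
$$\mathfrak m=t\,b\prod_rw_r^2,\qquad\psi=2t^2-1,\qquad P=\{h_*\}\times\{\pm1\}^{q-2}\times\{0,\pm1\}\times\{0\},\qquad \eta=1 .$$
Define
$$f=\sqrt n\sum_\ell\pi_\ell\Big[\sum_iu_ib_{\ell i}\,\tilde\psi(h,w_\ell,u_i,b_{\ell i})+\sum_jv_jb_{\ell j}'\,\tilde\psi(h,w_\ell,v_j,b_{\ell j}')\Big].$$
This is $\sqrt n$ times a sum of $2N/n$ tests. Lemmas D.1 and D.2 give
$$\Big|\int f\,d(\mu-\nu)\Big|\le C\varepsilon N/\sqrt n. \tag{13}$$
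We now evaluate $f$ at an arbitrary point of $\mathcal Z_{R'}$.

**Inactive Labels.** Every bracket is $O(1)$ by Cauchy–Schwarz. By Eq. (12), the labels $\ell$ with an inactive coordinate have total weight $\sum\pi_\ell\le C\Delta$. They contribute $O(\sqrt n\,\Delta)$.

**Active Labels.** There are $O(1)$ other labels, and each has $\pi_\ell\le C$. Fix one. Split $u=u^++u^-$ and $v=v^++v^-$ into active and inactive coordinates, and put $\omega=n^{-1/2}+\sqrt\Delta$.

We have $\|u^+\|_1,\|v^+\|_1\le C$ and $|u^-|,|v^-|\le\sqrt{2\Delta}$. So every entry of $b_\ell$ and $b_\ell'$ is $O(\omega)$, and
$$\sum_i|u_ib_{\ell i}|\le\|u^+\|_1\|b_\ell\|_\infty+|u^-|\,|b_\ell|\le C\omega .$$
The same bound holds for $\sum_j|v_jb'_{\ell j}|$.

By Eq. (12), each argument of $\tilde\psi$ lies within $C\omega$ of the corresponding point of $P$. Thus $\tilde\psi=1+O(\omega)$ when $u_i$ (or $v_j$) is active, and $\tilde\psi=-1+O(\omega)$ otherwise. Up to $O(\sqrt n\,\omega^2)$, the bracket multiplied by $\sqrt n$ therefore equals
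$$(u^+-u^-)^\top A_\ell v+u^\top A_\ell(v^+-v^-)=2(u^+)^\top A_\ell v^+-2(u^-)^\top A_\ell v^- .$$
The mixed terms have cancelled, and the last term is $O(\sqrt n\,\Delta)$. Altogether,
$$f=2\sum_{(i,j,\ell)\text{ active}}A_\ell(i,j)\,u_iv_j\pi_\ell+O\big(n^{-1/2}+\sqrt n\,\Delta\big). \tag{14}$$

**Integration.** At the point of a cell, Eq. (14) gives $f=2A_\ell(i,j)+O(n^{-1/2})$. On the support of $\nu$, the sum in Eq. (14) vanishes by hypothesis. Lemma D.2 then gives $|\int f\,d\nu|\le C(n^{-1/2}+n^{3/2}\varepsilon)$. Since $n^2\le N$, Eq. (13) completes the proof. $\square$

### D.4. Proof of Theorem 4.2

**Parameters.** Choose an integer $n_0>\max\{10,K_0^2\}$ so that the term $C/\sqrt n$ in Lemma D.3 is at most $1/32$ for $n\ge n_0$. Put
$$N_0=\max\{100B_0,n_0^2\}\,m,\qquad n=\min\{\lfloor c_1d\rfloor,\lceil\sqrt{N_0}\rceil\}.$$
We have $m\le d^{1/\gamma}$ and $q>1/\gamma$. So for $d_0$ large, $n\ge n_0$ and $n^q\ge N_0$. Also $n^2\le4N_0$.

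Raise $n_3,\dots,n_q$ from $1$ toward $n$ in unit steps, and stop as soon as $N\ge N_0$. Each step at most doubles $N$, so $N_0\le N\le4N_0$. Moreover $\dim E\le qn\le d/2$ and $n\ge c\min\{d,\sqrt m\}$.

Set $\varepsilon=c_2\sqrt n/N$, with $c_2\le1$ small enough that the bound in Lemma D.3 is at most $1/16$.

**Counting.** Let $\mathcal S$ be the set of sign arrays whose slices all have operator norm at most $K_0\sqrt n$. Then $|\mathcal S|\ge2^{N-N/n^2}\ge2^{0.99N}$. For $S\in\mathcal S$, let $\mu_S$ be uniform on the cells where $S=1$. Such cells exist because $n>K_0^2$.

Suppose every $\mu_S$ has an approximant $\nu_S\ge0$ with at most $m$ atoms satisfying Eq. (10). Let $T_S$ be the set of cells active at its atoms, so that $|T_S|\le B_0m\le N/100$. The number of possible records $(T_S,S|_{T_S})$ is at most
$$\sum_{i\le N/100}\binom Ni2^i\le(200e)^{N/100}<2^{0.1N}.$$
So at least $2^{0.89N}$ arrays share one record. A Hamming ball of radius $N/4$ has fewer than $2^{0.82N}$ elements. Hence two of these arrays, $S$ and $S'$, differ in more than $N/4$ cells. Exchanging them if necessary, more than $N/8$ cells have $S=1$ and $S'=-1$.

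The array $A=(S-S')/2$ vanishes on $T_S$ and satisfies the hypotheses of Lemma D.3 for the pair $\mu_S,\nu_S$. But $\sum A\,\mu_S>1/8$, a contradiction. So some $\mu_S$ has no approximant with error at most
$$c_2\sqrt n/N\ \ge\ c\min\{\sqrt d,m^{1/4}\}/m .\qquad\square$$

### D.5. Proof of Theorem 5.1

The upper bound is Theorem 4.1. For the lower bound, take $\rho=R$ and $\rho'=R'$, and let $\nu'=e^{R^2-|x|^2}\nu$. This measure is nonnegative and has the same atoms as $\nu$. The same reweighting leaves $\mu$ unchanged, because the points of cells have $|x|=R$.

For small $r$, query $z=(2\theta)^{-1}\sum_ir_iv_i$. Then
$$e^{\langle r,t\rangle}e^{R^2-|x|^2}=e^{R^2+|z|^2}e^{-|z-x|^2},$$
so $|\int e^{\langle r,t\rangle}d(\mu-\nu')|\le C\varepsilon$.

Let $\mathcal A$ be the span of these exponentials. It is closed under negating a variable or setting it to zero. It is dense in $C^{2p+2}([-Q,Q]^p)$, because derivatives at $r=0$ give all monomials. Hence Lemma D.1 holds for $\mu,\nu'$, with the variable $h$ and the term $W$ removed.

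Now take $\Delta=\sum_\iota\xi_\iota^2(1-\xi_\iota^2)^2$, so that $\psi_0=0$ and $\psi_1=(1-t^2)^2$. The proofs in Sections D.2–D.4 apply to $\nu'$ with all terms involving $h$ or $W$ deleted. $\square$
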